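# Fair allocation with conflict graphs of bounded width, without a decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible items to a fixed number $k$ of agents, where every bundle must be independent in a conflict graph and the smallest profit of an agent is to be maximized. Chiarelli et al. gave separate pseudo-polynomial algorithms for chordal graphs, cocomparability graphs, biconvex bipartite graphs, and graphs of bounded treewidth. We give one pseudo-polynomial algorithm for all graphs of bounded *$\alpha$-mim-width*, a parameter introduced here. It is bounded on these four classes, and whenever the mim-width, the tree-independence number, or the asteroidal number is bounded. We also obtain pseudo-polynomial time for every class of bounded sim-width that excludes a fixed split graph or a fixed complete bipartite graph as an induced subgraph. All these cases admit a fully polynomial time approximation scheme (FPTAS). For bounded sim-width alone, the dependence on the number $n$ of items is $n^{O(\log n)}$. None of the algorithms is given a decomposition or computes one. Finally, the problem is strongly NP-hard on chordal bipartite graphs for $k\ge2$ and on planar bipartite graphs for $k\ge3$.

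## 1 Introduction

When indivisible items are shared among agents with different valuations, a natural aim is to make the worst-off agent as well off as possible. Some items may be incompatible, such as jobs that overlap in time. Incompatible pairs form the edges of a *conflict graph*, and each agent must receive an independent set.

Chiarelli, Krnc, Milanič, Pferschy, Pivač, and Schauer [5] introduced this problem and asked which conflict graphs permit pseudo-polynomial algorithms. Each of their algorithms first computes a vertex ordering or a tree decomposition suited to one graph class. We show that, for much larger classes, it is enough that a suitable decomposition exists.

### 1.1 Problem definitions

A *partial $k$-coloring* of a graph is a sequence $(X_1,\dots,X_k)$ of pairwise disjoint independent sets. Given additive profit functions $p_1,\dots,p_k$, its *profile* is $(p_1(X_1),\dots,p_k(X_k))$. The least entry of the profile is its *satisfaction level*.

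> **Fair $k$-Division Under Conflicts**
>
> **Input:** A graph $G=(V,E)$ and functions $p_1,\dots,p_k:V\to\mathbb Z_{\ge0}$.
>
> **Task:** Find a partial $k$-coloring of $G$ whose satisfaction level is largest.

We write $n=|V|\ge2$ and $Q=\max_j p_j(V)$. For $k=1$ this is Weighted Independent Set. Even without conflicts, the problem is weakly NP-hard for $k=2$ and strongly NP-hard when $k$ belongs to the input [5]. We therefore keep $k$ fixed.

### 1.2 Our goal and contributions

Our goal is to extend the positive results of [5] to broad families of conflict graphs, using no structural information beyond a bound on the width. The parameters in the following theorem are defined in Section 1.4. Roughly, $\alpha$-mim-width measures the cuts of a branch decomposition after a set of small independence number has been discarded at each cut.

**Theorem 1.** *Fix $k\ge1$. Given only $G$, the profits, and an integer $w\ge1$, Fair $k$-Division Under Conflicts can be solved in time*

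- *(a) $n^{O(kw^2)}(Q+1)^{2k}$, if $G$ has $\alpha$-mim-width at most $w$;*
- *(b) $n^{O_{H,w}(k)}(Q+1)^{2k}$, if $G$ has sim-width at most $w$ and is $H$-free, where $H$ is a fixed split graph or a fixed complete bipartite graph;*
- *(c) $n^{O(kw\log n)}(Q+1)^{2k}$, if $G$ has sim-width at most $w$.*

*In each case the algorithm lists all attainable profiles, with a coloring for each.*

Part (a) contains all the tractable classes of [5] and of its sequel [6]. It also covers interval bigraphs, which were left open in [5], and all classes of bounded asteroidal number, including the AT-free graphs. For fixed $w$, parts (a) and (b) yield an FPTAS.

By part (b), the only hereditary classes of bounded sim-width for which we do not reach pseudo-polynomial time contain all split graphs and all complete bipartite graphs. Part (c) applies to these too. Already for $k=1$, it improves the bound $n^{O(w\log^2n)}$ of [3]. Our gain over [5] is in generality: on its four classes, the specialized algorithms remain faster.

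Section 2 gives the hardness results. Section 3 proves Theorem 1 and its consequences for graph classes, and Section 4 treats approximation.

### 1.3 Overview of related work

Chiarelli, Krnc, Milanič, Pferschy, and Schauer [6] extended the results of [5] to convex bipartite graphs, bounded clique-width, and bounded tree-independence number. Other notions of fairness under conflicts are studied in, for example, [11].

Mim-width is due to Vatshelle [20], and sim-width to Kang, Kwon, Strømme, and Telle [12]. The work closest to ours is by Bergougnoux, Korhonen, and Razgon [3]. They solve Independent Set in polynomial time *given* a decomposition of bounded one-sided mim-width, and in time $n^{O(w\log^2n)}$ for sim-width $w$ without a decomposition. Our cut measure is built from their upper induced matching number. Nikabadi and Rzążewski [16] extend the quasi-polynomial approach to further problems and parameters.

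Niu and Wang [17] prove that $K_{t,t}$-free graphs of bounded sim-width have bounded tree-independence number. The complete bipartite case of Theorem 1(b) is a direct consequence of their theorem; the new case of (b) is that of split graphs. Whether AT-free graphs have bounded sim-width was asked in [12] and again in [15]. Theorem 13 gives a positive answer.

Several of our techniques have earlier sources:

- Dynamic programming over supersets of a canonical solution follows the container method of Abrishami et al. [1].
- Section 3.2 is modelled on local consistency algorithms, which exploit bounded treewidth without finding a decomposition [8].
- Section 3.3 uses duality and VC-dimension, as Bousquet, Lagoutte, and Thomassé [4] did to separate cliques from independent sets when a split graph is excluded. Sampling a minimax strategy also appears in [14].
- The path argument in Theorem 13 is in the style of Corneil, Olariu, and Stewart [7].

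### 1.4 Definitions and notation

Graphs are finite and simple, and logarithms are binary. A graph is *$H$-free* if it has no induced copy of $H$. It is *split* if its vertices can be partitioned into a clique and an independent set.

For $X\subseteq V$, let $\alpha(X)$ be the largest size of an independent subset of $X$. Let $N(X)=\bigcup_{x\in X}N(x)$; this set may meet $X$. We regard edges as two-element sets. Edges $e$ and $f$ *touch* if $f\cap N(e)\ne\emptyset$, so every edge touches itself. An *induced matching* is a set of pairwise non-touching edges. For $F\subseteq E$, let $\operatorname{im}(F)$ be the largest size of an induced matching of $G$ contained in $F$.

A *branch decomposition* is a tree $T$ with leaf set $V$ whose other nodes have degree three. Deleting an edge of $T$ partitions $V$ into a *cut* $(A,B)$. Let $\delta(A)$ be the set of edges of $G$ between $A$ and $B$.

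- The *sim-width* of $G$ is the least $w$ such that some branch decomposition has $\operatorname{im}(\delta(A))\le w$ at every cut.
- *Mim-width* is defined in the same way, except that the matchings need only be induced in the bipartite graph $(V,\delta(A))$.

For disjoint sets $A$ and $B$, let $\mu(A,B)$ be the largest $m$ for which there are an independent set $\{a_1,\dots,a_m\}\subseteq A$ and vertices $b_1,\dots,b_m\in B$ such that $a_ib_j\in E$ exactly when $i=j$.

**Definition 2.** A cut $(A,B)$ is *$w$-tame* if there is a set $W\subseteq V$ with
$$\alpha(W)\le w,\qquad \mu(A\setminus W,B\setminus W)\le w,\qquad \mu(B\setminus W,A\setminus W)\le w.$$
The *$\alpha$-mim-width* of $G$ is the least $w$ such that some branch decomposition has only $w$-tame cuts. The set $W$ may differ from cut to cut.

An induced matching across a $w$-tame cut has at most $w$ edges meeting $W$ and at most $w$ other edges. Hence $\alpha$-mim-width at most $w$ implies sim-width at most $2w$.

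## 2 Hardness results

The complexity of the problem on the following two classes was left open in [5]. Both exclude the split graph $K_3$. Thus, for the stated values of $k$, the width assumption in Theorem 1(b) cannot be dropped unless P = NP. A bipartite graph is *chordal bipartite* if all its induced cycles have length four.

**Theorem 3.** *Fair $k$-Division Under Conflicts is strongly NP-hard on chordal bipartite graphs for every $k\ge2$, and on planar bipartite graphs for every $k\ge3$.*

*Proof.* Both classes are closed under adding isolated vertices. As in [5], an extra agent can be given a new isolated vertex that only she values, with profit equal to the target. It therefore suffices to treat $k=2$ and $k=3$, respectively.

*Chordal bipartite graphs.* Let $(\Gamma,\ell)$ be an instance of Clique with $\nu$ vertices, $m\ge1$ edges, and $2\le\ell\le\nu$. Create a vertex $x_u$ for each vertex $u$ of $\Gamma$ and a vertex $y_e$ for each edge $e$. Join every $x_u$ to every $y_e$. For each incident pair $i=(u,e)$, add a path $x_ua_ib_iy_e$.

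The resulting graph is bipartite. An induced cycle through $a_i$ or $b_i$ must be $x_ua_ib_iy_e$, and every other cycle lies in a complete bipartite graph. So the graph is chordal bipartite.

Put $L=\nu+1$ and set
$$p_1(x_u)=1,\qquad p_1(a_i)=p_1(b_i)=L,\qquad p_2(y_e)=p_2(b_i)=1.$$
All other profits are zero. Let $q_1=2mL+\nu-\ell$ and $q_2=m+\binom\ell2$. We claim that $\Gamma$ has an $\ell$-clique if and only if some partial coloring has $p_j(X_j)\ge q_j$ for $j=1,2$.

Given an $\ell$-clique $K$, assign $x_u$ to agent 1 for each $u\notin K$. For an edge $e\subseteq K$, assign its two $a$-vertices to agent 1 and its two $b$-vertices to agent 2. For any other edge $e$, assign its two $b$-vertices to agent 1 and $y_e$ to agent 2. This is a partial coloring with profile $(q_1,q_2)$.

Conversely, suppose both targets are met. Since $L>\nu$, the set $X_1$ contains exactly one of $a_i,b_i$ for every $i$. Thus $K=\{u:x_u\notin X_1\}$ has at most $\ell$ elements. From $y_e$ and the two $b$-vertices of an edge $e$, agent 2 gains at most 2, and gains 2 only by taking both $b$-vertices. In that case $X_1$ contains both $a$-vertices, so $e\subseteq K$. Hence $K$ spans at least $\binom\ell2$ edges and is an $\ell$-clique.

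Multiplying $p_1$ by $q_2$ and $p_2$ by $q_1$ gives the common target $q_1q_2$. All numbers are polynomially bounded.

*Planar bipartite graphs.* List coloring with lists contained in $\{1,2,3\}$ is NP-complete on this class [13]. Given an instance with $\nu$ vertices, let $p_j(v)$ be 1 if $j$ is on the list of $v$, and 0 otherwise. Add $2\nu$ isolated vertices of profit 1 for everyone. Satisfaction level $\nu$ requires every vertex to go to an agent who values it, which yields a list coloring. Conversely, the classes of a list coloring can be filled up to size $\nu$ with isolated vertices. ∎

## 3 Algorithms for special graph classes

Our algorithms have two stages. The first ignores the profits and builds a family of the following kind. The second is a dynamic program over this family.

**Definition 4.** A family $\mathcal Z$ of subsets of $V$ is *$s$-separating* if, for every independent set $I$ and every $F\subseteq E$ with $\operatorname{im}(F)\le s$, some $Z\in\mathcal Z$ contains $I$ and contains no edge of $F$.

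Such a family serves all cuts of all decompositions of sim-width at most $s$ at once. This is why no decomposition has to be found.

### 3.1 From separating families to profit profiles

**Lemma 5.** *Given a graph of sim-width at most $s$ and an $s$-separating family $\mathcal Z$, all attainable profiles, with a coloring for each, can be computed in time $|\mathcal Z|^{4k}n^{O(1)}(Q+1)^{2k}$.*

*Proof.* For a tuple $\mathbf Z=(Z_1,\dots,Z_k)$ of vertex sets, let $G_{\mathbf Z}$ be the spanning subgraph of $G$ formed by the edges contained in at least one $Z_j$. A *$(\mathbf Z,C)$-coloring* is a partial $k$-coloring with $X_j\subseteq Z_j\cap C$ for all $j$. Unions and restrictions of colorings are taken coordinatewise. The definition of $G_{\mathbf Z}$ gives the following fact.

> $(*)$ If $C$ is the union of components $D_1,\dots,D_r$ of $G_{\mathbf Z}$, then the $(\mathbf Z,C)$-colorings are exactly the unions of one $(\mathbf Z,D_i)$-coloring for each $i$.

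Assign the numbers $2^0,\dots,2^{kn-1}$ bijectively to the pairs $(v,j)$. The *cost* of a coloring is the sum over the pairs with $v\in X_j$. Distinct colorings have distinct costs.

*The algorithm.* We keep a table indexed by triples $(\mathbf Z,C,\mathbf q)$. Here $\mathbf Z\in\mathcal Z^k$, the set $C$ is a component of $G_{\mathbf Z}$ or is $V$, and $\mathbf q\in\{0,\dots,Q\}^k$. An entry is empty or holds a $(\mathbf Z,C)$-coloring with profile $\mathbf q$. Initially all entries are empty. The *pool* consists of the stored colorings and of all colorings that use at most one vertex.

We perform $n$ rounds. In each round, for all $\mathbf Z,\mathbf Z',\mathbf Z''\in\mathcal Z^k$ and every set $C$ allowed for $\mathbf Z$, we do the following.

1. Let $\mathbf Y$ be the coordinatewise intersection of the three tuples. Since $G_{\mathbf Y}$ is a subgraph of $G_{\mathbf Z}$, the set $C$ is a union of components $D_1,\dots,D_r$ of $G_{\mathbf Y}$.
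2. Restrict every member of the pool to $D_i$. The restrictions that are $(\mathbf Y,D_i)$-colorings are the *candidates* for $D_i$.
3. For each $\mathbf q$, find the cheapest union with profile $\mathbf q$ of one candidate for each $D_i$, if one exists. Store it at $(\mathbf Z,C,\mathbf q)$ if that entry is empty or more expensive.

By $(*)$, every stored coloring is valid. In step 3 we keep only the cheapest candidate for each profile, and merge the components one at a time as in [5]. Each merge examines at most $(Q+1)^{2k}$ pairs. The pool has $O(|\mathcal Z|^kn(Q+1)^k)$ members, so the time bound follows.

*Correctness.* Fix an attainable profile, and let $c=(X_1,\dots,X_k)$ be its cheapest coloring. Take a decomposition of sim-width at most $s$, and root it at a new node subdividing an edge. Let $V_t$ be the set of leaves below a node $t$.

For each $t$, choose $\mathbf Z^t\in\mathcal Z^k$ such that $Z^t_j$ contains $X_j$ and no edge of $\delta(V_t)$, for all $j$. Then no edge of $G_{\mathbf Z^t}$ leaves $V_t$. The *pieces* of a non-root node $t$ are the components of $G_{\mathbf Z^t}$ inside $V_t$. The only piece of the root is $V$.

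For a piece $C$ of $t$, the restriction $c|_C$ is the cheapest $(\mathbf Z^t,C)$-coloring with its profile. Otherwise, by $(*)$, we could substitute a cheaper one into $c$. So once $c|_C$ is stored at its entry for $\mathbf Z^t$, it is never replaced.

We claim that from the end of round $h$ on, the pool contains $c|_C$ for every piece $C$ of every node of height at most $h$. For $h=0$ the pieces are single vertices, and the claim holds from the start.

Let $t$ have height $h\ge1$ and children $t',t''$, and let $C$ be a piece of $t$. Consider the step of round $h$ for $\mathbf Z^t,\mathbf Z^{t'},\mathbf Z^{t''}$ and $C$. Each $D_i$ lies in $V_t$ and is connected in both $G_{\mathbf Z^{t'}}$ and $G_{\mathbf Z^{t''}}$. It therefore lies in a piece $C'$ of one of the children. By induction, $c|_{C'}$ is in the pool. Since $X_j\subseteq Y_j$ for all $j$, its restriction $c|_{D_i}$ is a candidate. Thus $c|_C$ is among the unions in step 3, and by minimality it occupies its entry afterwards. This proves the claim.

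The root has height less than $n$, so the final table contains $c$. ∎

### 3.2 Graphs of bounded $\alpha$-mim-width

**Lemma 6.** *Let $s,w\ge1$. For a graph of $\alpha$-mim-width at most $w$, an $s$-separating family can be computed in time $n^{O(sw)}$ from $G$, $s$, and $w$ alone.*

*Proof.* Put $\kappa=41sw+1$. A *position* is a set $\pi\subseteq V\cup E$ of at most $\kappa$ elements such that $\pi\cap V$ is independent and $\operatorname{im}(\pi\cap E)\le s$. It represents partial knowledge of the pair $(I,F)$ in Definition 4. We write $\pi+x$ for $\pi\cup\{x\}$, where $x$ is a vertex or an edge. There are at most $n^{2\kappa}$ positions.

*The algorithm.* We maintain a family $\mathcal L$ of positions that is closed under taking subsets. Initially it contains all positions. For $\pi\in\mathcal L$ with $|\pi|<\kappa$, let
$$Z(\pi)=\{v\in V:\pi+v\in\mathcal L\}.$$
An edge $e$ is *live at $\pi$* if $e\subseteq Z(\pi)$ and $\pi+e\in\mathcal L$. We repeat the following step as long as possible.

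> Select $\pi\in\mathcal L$ with $|\pi|<\kappa$ at which no edge is live. Output $Z(\pi)$. Delete $\pi$ and all its supersets from $\mathcal L$.

This takes time $n^{O(sw)}$.

*If $\mathcal L$ becomes empty, the output is $s$-separating.* Let $I$ and $F$ be as in Definition 4. The empty position is eventually selected, so there is a first selected position $\pi$ contained in $I\cup F$. Up to that moment, no subset of $I\cup F$ has been deleted. Hence $\pi+x\in\mathcal L$ for all $x\in I\cup F$. It follows that $I\subseteq Z(\pi)$. An edge of $F$ inside $Z(\pi)$ would be live, so there is none.

*The family $\mathcal L$ does become empty.* Suppose that the algorithm stops with $\mathcal L\ne\emptyset$. Then every $\pi\in\mathcal L$ with $|\pi|<\kappa$ has a live edge.

Fix a branch decomposition $T$ with $w$-tame cuts. For each edge $f$ of $T$, let $W_f$ be the set from Definition 2. A *region* is a subtree $S$ of $T$ with at most two *boundary edges*, meaning edges with exactly one end in $S$. For a region $S$, define:

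- $U(S)$, the set of vertices of $G$ that belong to $S$;
- $W(S)$, the union of the sets $W_f$ over the boundary edges $f$;
- $O(S)=V\setminus(U(S)\cup W(S))$.

**Claim A.** *Every independent set $X\subseteq U(S)\setminus W(S)$ has a subset $R$ with $|R|\le2w$ and $N(R)\cap O(S)=N(X)\cap O(S)$.*

Let $f$ be a boundary edge with cut $(A,B)$, where $U(S)\subseteq A$. Take a minimal subset of $X$ with the same neighbors in $B\setminus W_f$ as $X$. Each of its members has a neighbor there that is adjacent to no other member. Its size is therefore at most $\mu(A\setminus W_f,B\setminus W_f)\le w$ (cf. [3, Lemma 8]). The at most two sets $B\setminus W_f$ cover $O(S)$, so the union of the chosen subsets proves the claim.

**Claim B.** *Every set $K$ of edges of $T$ extends to a set $K'$ with $|K'|\le4|K|$ such that each component of $T-K'$ containing a leaf of $T$ is a region.*

For $|K|\le1$, take $K'=K$. Otherwise let $T_K$ be the smallest subtree containing $K$. It has at most $|K|$ leaves, and hence fewer than $|K|$ nodes of degree three. Obtain $K'$ by adding the three edges at each such node. Suppose a component of $T-K'$ has three boundary edges. These edges lie in $T_K$, so the component contains a node of degree three in $T_K$. It then consists of that node alone and contains no leaf of $T$. This proves the claim.

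A *configuration* is a list of triples $(S_i,e_i,R_i)$, $1\le i\le m$, with the following properties.

1. The $S_i$ are pairwise disjoint regions, and $e_i$ is an edge of $G$ inside $U(S_i)$.
2. $R_i\subseteq V$, $|R_i|\le2w$, and $N(e_i)\cap O(S_i)\subseteq N(R_i)$.
3. The edges $e_1,\dots,e_m$ are pairwise non-touching.
4. The set $\pi_0=R_1\cup\dots\cup R_m\cup\{e_1,\dots,e_m\}$ belongs to $\mathcal L$.

The empty list is a configuration. By properties 3 and 4, every configuration has $m\le s$. Choose one with $m$ largest and, subject to this, with $\sum_i|U(S_i)|$ smallest. We will improve it.

Let $K$ consist of the boundary edges of all $S_i$ and, for each $i$, the edge of $T$ at one endpoint of $e_i$. Claim B gives $K'\supseteq K$ with $|K'|\le12s$. Let $\mathcal S$ be the set of components of $T-K'$ that contain a leaf of $T$, and let $W^*=\bigcup_{f\in K'}W_f$. Then $|\mathcal S|\le12s+1$ and $\alpha(W^*)\le12sw$. Moreover, $W^*$ contains every $W(S_i)$ and every $W(S)$ with $S\in\mathcal S$.

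We extend $\pi_0$ twice. First, let $\pi_1\in\mathcal L$ be inclusion-maximal subject to $\pi_0\subseteq\pi_1\subseteq\pi_0\cup W^*$. Second, choose sets $R_S\subseteq U(S)\setminus W(S)$ with $|R_S|\le2w$, for $S\in\mathcal S$, such that
$$\pi_2=\pi_1\cup\bigcup_{S\in\mathcal S}R_S\in\mathcal L$$
and $\sum_S|N(R_S)\cap O(S)|$ is as large as possible. We have
$$|\pi_2|\le s(2w+1)+12sw+2w(12s+1)\le41sw<\kappa,$$
so some edge $e=uv$ is live at $\pi_2$. Its endpoints have three properties.

- **(i)** *Neither has a neighbor in $\pi_2\cap V$.* This holds because $\pi_2+u$ and $\pi_2+v$ are positions.
- **(ii)** *Neither belongs to $W^*$.* If $u\in W^*$, then $\pi_1+u\in\mathcal L$ gives $u\in\pi_1$ by maximality. This contradicts (i) for $v$. The case of $v$ is symmetric.
- **(iii)** *If an endpoint $x$ lies in $U(S)$, where $S\in\mathcal S$, then $N(x)\cap O(S)\subseteq N(R_S)$.* Otherwise, apply Claim A to $R_S\cup\{x\}$ and replace $R_S$ by the resulting set. The new union is a subset of $\pi_2+x$, so it lies in $\mathcal L$. The maximized sum has increased, a contradiction.

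Let $S\in\mathcal S$ contain $u$. By (i) and (iii), the neighbor $v$ of $u$ is not in $O(S)$. By (ii), it is not in $W(S)$. Hence $e\subseteq U(S)$, and (iii) gives $N(e)\cap O(S)\subseteq N(R_S)$.

If $S$ is disjoint from $S_i$, then $e$ does not touch $e_i$. Indeed, both endpoints of $e$ lie in $O(S_i)$ by (ii), and outside $N(R_i)$ by (i). By property 2, they lie outside $N(e_i)$.

Since $K'$ contains all boundary edges of the $S_i$, there are two cases.

- If $S$ is disjoint from every $S_i$, append $(S,e,R_S)$ to the list.
- If $S$ is contained in some $S_i$, replace the $i$th triple by $(S,e,R_S)$. Here $U(S)\subsetneq U(S_i)$, because $K'$ separates the endpoints of $e_i$.

In both cases properties 1–3 hold by the above. Property 4 holds because the new set is contained in $\pi_2+e\in\mathcal L$. This contradicts the choice of the configuration. ∎

*Proof of Theorem 1(a).* The graph has sim-width at most $2w$. Apply Lemmas 6 and 5 with $s=2w$, and select a profile whose least entry is largest. ∎

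### 3.3 Graphs of bounded sim-width

A set system *shatters* a set $X$ if every subset of $X$ is the intersection of $X$ with a member of the system. Its *VC-dimension* is the largest size of a shattered set. We use the following standard facts.

**Lemma 7** ([2, 10, 19]). *Consider a system of at most $n$ subsets of a finite probability space, of VC-dimension at most $D$, where $D\ge1$.*

1. *The system has at most $(\mathrm e\,r/D)^D$ distinct intersections with any set of $r\ge D$ points. Its dual system has VC-dimension less than $2^{D+1}$.*
2. *There is a sequence of $O(D)$ points in which the relative frequency of every member is within $1/10$ of its probability.*
3. *For $0<\varepsilon\le1/2$, some set of $O(\varepsilon^{-1}\min\{D\log(1/\varepsilon),\log n\})$ points meets every member of probability at least $\varepsilon$.*

The $\log n$ alternative in part 3 follows from random sampling and a union bound.

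Call $D\ge1$ a *shattering bound* for $G$ if, for every independent set $I$, the two mutually dual systems
$$\{N(v)\cap I:v\in V\}\qquad\text{and}\qquad\{N(x):x\in I\}$$
have VC-dimension at most $D$. The number $\log n$ is always a shattering bound.

**Lemma 8.** *Given any graph $G$, a shattering bound $D$, and $s\ge1$, an $s$-separating family can be computed in time $n^{O(s\lambda)}$, where $\lambda=\min\{D\log(2s),\log n\}$.*

*Proof.* For a set $M$ of edges, write $N(M)=\bigcup_{e\in M}N(e)$. We output all sets
$$Z=\bigl\{v\in V\setminus N(R):\ v\in N(M_i)\text{ for fewer than }m/4\text{ indices }i\bigr\},\tag{1}$$
where $R$ is a set of $O(s\lambda)$ vertices, $1\le m=O(\lambda)$, and $M_1,\dots,M_m$ are sets of at most $s$ edges. The absolute constants are those arising below. There are $n^{O(s\lambda)}$ choices.

Let $I$ and $F$ be as in Definition 4. By enlarging $I$, we may assume that it is nonempty. Put $\varepsilon=1/(8s)$. Let $\mathcal M$ be the set of induced matchings $M\subseteq F$ for which there is a probability measure $\sigma_M$, supported on $I$, such that
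$$\text{every }e\in F\text{ meets }N(M)\text{ or satisfies }\sigma_M(N(e))\ge\varepsilon.\tag{2}$$

Let $\sigma$ be any probability measure on $I$. Take a maximal induced matching $M$ among the edges $e\in F$ with $\sigma(N(e))<\varepsilon$. Maximality shows that $M\in\mathcal M$, with $\sigma$ as a witness. Also $\sigma(N(M))\le s\varepsilon=1/8$. By the minimax theorem, there is a distribution on $\mathcal M$ under which each $x\in I$ lies in $N(M)$ with probability at most $1/8$.

Consider the system of sets $\{M\in\mathcal M:x\in N(M)\}$, for $x\in I$. If it shatters $t$ matchings, then the neighborhoods of vertices of $I$ have at least $2^t$ distinct intersections with a set of at most $2st$ vertices. By Lemma 7(1), either $t\le D$ or $2^t\le(2\mathrm e\,st/D)^D$. Thus $t=O(D\log(2s))$. Since also $2^t\le n$, the VC-dimension of this system is $O(\lambda)$.

Lemma 7(2) now gives $M_1,\dots,M_m\in\mathcal M$, with $m=O(\lambda)$, such that each $x\in I$ lies in at most $(1/8+1/10)m<m/4$ of the sets $N(M_i)$. Let $\bar\sigma$ be the average of the measures $\sigma_{M_i}$. By Lemma 7(3), there is a set $R\subseteq I$ of size $O(s\lambda)$ that meets $N(v)$ whenever $\bar\sigma(N(v))\ge\varepsilon/4$.

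Define $Z$ by (1). Since $I$ is independent, it avoids $N(R)$, and so $I\subseteq Z$.

Finally, let $e\in F$. If $e$ meets $N(M_i)$ for at least $m/2$ indices, then one endpoint lies in at least $m/4$ of these sets and is not in $Z$. Otherwise (2) gives $\bar\sigma(N(e))\ge\varepsilon/2$. Some endpoint $v$ then has $\bar\sigma(N(v))\ge\varepsilon/4$, so $v\in N(R)$ and again $v\notin Z$. ∎

**Lemma 9.** *For every split graph $H$ and every $w\ge1$, the $H$-free graphs of sim-width at most $w$ have a shattering bound depending only on $H$ and $w$.*

*Proof.* Put $h=|V(H)|$, $r=\max\{h,3w+3\}$, and $m=4^r$. By the duality bound in Lemma 7(1), it suffices to show that neighborhoods shatter no independent set $X$ of size $h2^m$.

Suppose they do. Partition $X$ into blocks $X_J$ of size $h$, indexed by the subsets $J$ of $\{1,\dots,m\}$. Choose vertices $v_1,\dots,v_m$ with $N(v_i)\cap X=\bigcup_{J\ni i}X_J$. These vertices are distinct and lie outside $X$. By Ramsey's theorem, some set $Y$ of $r$ of them is a clique or an independent set. Every subset of $Y$ is the neighborhood in $Y$ of at least $h$ vertices of $X$.

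If $Y$ is a clique, then $G[X\cup Y]$ contains every $h$-vertex split graph as an induced subgraph, including $H$.

If $Y$ is independent, consider any branch decomposition. One of its cuts has at least $r/3\ge w+1$ vertices of $Y$ on each side [3, Lemma 7]. Form $w+1$ disjoint pairs of vertices of $Y$ across this cut. For each pair, choose a vertex of $X$ whose neighborhood in $Y$ is that pair. We obtain $w+1$ disjoint three-vertex paths with no edges between them. Each contains an edge across the cut, so the sim-width exceeds $w$.

Both cases are contradictions. ∎

*Proof of Theorem 1(b) and (c).* For (c), apply Lemma 8 with $s=w$ and $D=\log n$, and then Lemma 5. For (b) with $H$ split, use the bound $D$ from Lemma 9 instead.

If $H$ is complete bipartite, then $G$ is $K_{t,t}$-free for some $t\ge2$ depending only on $H$. By [17, Theorem 1.2], its tree-independence number is $O_t((w+1)^{2t^2-2t})$. Proposition 10 below and part (a) finish the proof. ∎

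### 3.4 Chordal graphs, bounded treewidth, and interval bigraphs

The *tree-independence number* of $G$ is the least $w$ such that $G$ has a tree decomposition in which every bag has independence number at most $w$. It is 1 for chordal graphs and is at most the treewidth plus one.

**Proposition 10.** *The $\alpha$-mim-width is at most the mim-width and at most the tree-independence number.*

*Proof.* For mim-width, take $W=\emptyset$ at every cut.

For the second bound we use the standard conversion of tree decompositions (cf. [3]). By duplicating bags, make the tree subcubic and give each vertex $v$ its own leaf, with bag $\{v\}$. Consider a tree edge $tt'$ and an edge $ab$ of $G$ whose two leaves lie on opposite sides of $tt'$. Some bag contains both $a$ and $b$. Hence one of them occurs in bags on both sides, and therefore in the bag of $t$.

Taking the bag of $t$ as $W$ thus removes all edges across the cut. Pruning unlabelled leaves and suppressing nodes of degree two gives the required branch decomposition. ∎

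An *interval bigraph* is a bipartite graph whose vertices are intervals, two vertices of different classes being adjacent exactly when they intersect. Convex and biconvex bipartite graphs are interval bigraphs.

**Proposition 11.** *Interval bigraphs have mim-width, and hence $\alpha$-mim-width, at most 2.*

*Proof.* Order the intervals by left endpoint, and take the caterpillar with its leaves in this order. Every cut has a side $A$ that is a single vertex or a prefix. Two vertices of a prefix $A$ from the same class have nested neighborhoods outside $A$, ordered by their right endpoints. An induced matching in $(V,\delta(A))$ therefore uses at most one vertex of $A$ from each class. ∎

### 3.5 Cocomparability graphs and bounded asteroidal number

An independent set $X$ is *asteroidal* if, for every $x\in X$, the set $X\setminus\{x\}$ lies in one component of $G-N[x]$, where $N[x]=N(x)\cup\{x\}$. Single vertices count as asteroidal sets. The *asteroidal number* is the largest size of an asteroidal set. Graphs with asteroidal number at most 2 are called *AT-free*. They include all cocomparability graphs [9].

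We use a lexicographic breadth-first ordering $<$ of $V$ [18]. It has the following property.

> **(L)** If $x<z$ and some vertex before $x$ is adjacent to exactly one of $x$ and $z$, then the first such vertex is adjacent to $x$.

**Lemma 12.** *Every graph has a branch decomposition in which each cut has a side $A$ with the following property. If $z\notin A$ has a neighbor in $A$, then $A\setminus N(z)$ is empty or lies in one component of $G-N[z]$.*

*Proof.* The *slice* $\Sigma(x)$ consists of the vertices $z\ge x$ that have the same neighbors as $x$ among the vertices before $x$.

Each slice is an interval of the ordering. Indeed, suppose that $x<y<z$ with $z\in\Sigma(x)$ and $y\notin\Sigma(x)$. Let $d<x$ be the first vertex distinguishing $x$ from $y$. By (L), it is adjacent to $x$, and hence to $z$, but not to $y$. It is also the first vertex distinguishing $y$ from $z$, contrary to (L).

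If $y\in\Sigma(x)$, then $\Sigma(y)\subseteq\Sigma(x)$. Therefore $\Sigma(x)$ is partitioned into $\{x\}$ and consecutive slices $\Sigma(y_1),\dots,\Sigma(y_r)$. Build a binary tree for $\Sigma(x)$ recursively, by joining $x$ with the tree of $\Sigma(y_1)$, joining the result with the tree of $\Sigma(y_2)$, and so on. The slice of the first vertex is $V$. Suppressing the root of its tree gives a branch decomposition.

Every cut has a side of the form
$$A=\{x\}\cup\Sigma(y_1)\cup\dots\cup\Sigma(y_i),\qquad 0\le i\le r.$$
This is an interval starting at $x$, it is contained in $\Sigma(x)$, and it contains $\Sigma(a)$ for every $a\in A\setminus\{x\}$. Let $z\notin A$ have a neighbor in $A$. There are three cases.

- If $z<x$, then $z$ is adjacent to all of $A$.
- Suppose that $z>x$ and $z\notin\Sigma(x)$. By (L), some $d<x$ is adjacent to $x$ and not to $z$. Then $d$ is adjacent to all of $A$, and it connects $A\setminus N(z)$ in $G-N[z]$.
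- Suppose that $z\in\Sigma(x)$, and let $a\in A\setminus N(z)$ with $a\ne x$. Since $z>a$ and $z\notin\Sigma(a)$, property (L) gives $d<a$ adjacent to $a$ and not to $z$. As $a,z\in\Sigma(x)$, we have $d\ge x$, so $d\in A\setminus N(z)$. Repeating this step gives a path from $a$ to $x$ inside $A\setminus N(z)$. ∎

**Theorem 13.** *A graph of asteroidal number at most $t$ has sim-width at most $t$ and $\alpha$-mim-width at most $t^2$.*

*Proof.* Let $(A,B)$ be a cut from Lemma 12. We show that $\mu(B,A)\le t$ and $\mu(A,B)\le t^2$. Both assertions follow, with $W=\emptyset$.

Let $b_1,\dots,b_m\in B$ be independent, and let $a_1,\dots,a_m\in A$ satisfy $a_ib_j\in E$ exactly when $i=j$. For each $j$, Lemma 12 places all $a_i$ with $i\ne j$ in one component of $G-N[b_j]$. That component also contains their neighbors $b_i$. So the $b_i$ form an asteroidal set, and $\mu(B,A)\le t$.

Now take the same adjacency pattern with the $a_i$ independent instead, and suppose that $m>t^2$. By the first bound, $G[\{b_1,\dots,b_m\}]$ has independence number at most $t$. Its chromatic number therefore exceeds $t$.

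The chromatic number of a graph is attained on one of its blocks, so some block has more than $t$ vertices. Let $J$ be its index set. For each $j\in J$, the block remains connected after deleting $b_j$, and its remaining vertices avoid $N[a_j]$. Hence $\{a_i:i\in J\}$ is an asteroidal set of size greater than $t$, a contradiction. ∎

Theorem 1(a), Propositions 10 and 11, and Theorem 13 give the following.

**Corollary 14.** *For fixed $k$, Fair $k$-Division Under Conflicts is solvable in pseudo-polynomial time, without a given decomposition, on every class of bounded mim-width, bounded tree-independence number, or bounded asteroidal number. In particular, this holds for interval bigraphs and AT-free graphs.*

Bounded clique-width implies bounded mim-width [20]. The corollary therefore includes all the tractable classes of [5] and [6].

## 4 Approximation

Since the algorithms accept arbitrary profits, standard scaling turns them into approximation schemes.

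**Theorem 15.** *For fixed $k$ and $w$, the problem admits an FPTAS under the assumptions of Theorem 1(a) or (b). Under the assumption of Theorem 1(c), a $(1+\varepsilon)$-approximation can be found in time $n^{O(kw\log n)}\varepsilon^{-2k}$ times a polynomial in the input length, for $0<\varepsilon\le1$.*

*Proof.* Let $z^*$ be the optimum. We may assume that $z^*\ge1$. For each power of two $z$ with $1\le z\le Q$, put $\Delta=\varepsilon z/(2n)$ and solve the instance with profits
$$p'_j(v)=\left\lfloor\frac{\min\{p_j(v),2z\}}{\Delta}\right\rfloor.$$
Every agent has total profit at most $4n^2/\varepsilon$ in this instance, which gives the running times. Return the best coloring found, measured by the original profits.

Consider the value $z$ with $z\le z^*<2z$. After profits are capped at $2z$, every bundle of an optimal coloring is still worth at least $z^*$. Rounding down to multiples of $\Delta$ loses at most $n\Delta$ per bundle. The coloring found for $z$ therefore has satisfaction level at least
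$$z^*-\frac{\varepsilon z}{2}\ \ge\ \Bigl(1-\frac\varepsilon2\Bigr)z^*\ \ge\ \frac{z^*}{1+\varepsilon}.\qquad∎$$

## 5 Conclusions

For a fixed number of agents, the four algorithmic results of [5] extend to all graphs of bounded $\alpha$-mim-width, and no decomposition is needed. In the chain of classes considered in [5],

biconvex ⊂ convex ⊂ interval bigraph ⊂ chordal bipartite ⊂ bipartite,

the first three admit pseudo-polynomial algorithms and the last two are strongly NP-hard, for every $k\ge2$.

Two questions remain. First, we have not removed the factor $\log n$ from the exponent in Theorem 1(c), even for bounded one-sided mim-width. By Lemma 5, it would suffice to construct separating families in polynomial time for these graphs. Second, our results do not settle planar bipartite conflict graphs with exactly two agents.
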